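# Ground Totality versus Computability in Generalized Weighted Path Orders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ground-total generalized weighted path orders can be built by comparing weights and breaking ties with an interpretation of marked root symbols. We ask how hard this interpretation must be to compute, for finite rewrite systems and the weight that counts non-constant symbols. Polynomial time suffices if the order orients the rules themselves, or if it orients their ground instances and all non-constant symbols are binary. In contrast, we construct a finite complete system with ternary symbols whose ground instances are oriented by such an order, but by no computable ground-total reduction order of any kind. Ordered completion of its equations cannot finish under any computable ground-total reduction order.

## 1 Introduction

We study the computational price of ground totality in the generalized weighted path orders (GWPOs) of Saito and Hirokawa [14, 15]. These orders unify the weighted path order [17] and the monotonic semantic path order [2]. Two of their features are aimed at theorem proving. Some instances compare terms with linearly many calls to the base relations, and some are ground total, such as one that orients the equations of the combinators $\mathsf S$ and $\mathsf K$.

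That instance breaks ties between weights by an interpretation of marked root symbols. Unlike a precedence, such an interpretation is an infinite object, so counting calls leaves a question open. *If some interpretation orients a given finite system, does a cheap one, or at least a computable one?*

We fix the weight that counts non-constant symbols. Section 2 shows that polynomial time suffices when the rules themselves are oriented. It also suffices when only their ground instances are oriented, provided that all non-constant symbols are binary, as for combinators. Section 3 shows that the second result fails once ternary symbols are admitted. For one finite complete system, a non-computable interpretation works and no computable ground-total reduction order does. This remains true if the equations may be reoriented and finitely many consequences added.

Orientability by a ground-total reduction order is known as total termination [7]. It is undecidable [18], even for one rule [8]. These results concern finding an order, and leave open whether every totally terminating system has a computable one. We are not aware of an earlier answer. The closest results are in algebra, where Harrison-Trainor [9] and Darbinyan [4] constructed computable orderable groups without computable orders. Forcing comparisons by means of inseparable sets is a standard idea in that area. Here it must be done by finitely many rules, in a way that survives completion.

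## 2 Marked Orders

Signatures are finite and contain a constant, and term rewrite systems (TRSs) are finite. A *ground order* is a total well-founded order on ground terms that is closed under contexts. Every ground order has the subterm property. Ground orders are exactly the restrictions of ground-total reduction orders to ground terms, since a ground order extends to all terms by comparing all ground instances.

An order $>$ *orients* $\mathcal R$ if $\mathcal R\subseteq{>}$. It *ground-orients* $\mathcal R$ if $l\sigma>r\sigma$ for all ground instances of rules $l\to r$. We call it *computable* if it is decidable on ground terms.

Let $\mathcal A$ be the algebra on $\mathbb N$ with $c_{\mathcal A}=0$ for constants and $f_{\mathcal A}(x_1,\dots,x_n)=1+x_1+\dots+x_n$ otherwise. The value $\|t\|$ of a ground term is its *weight*. A *profile* is a tuple $(f;k_1,\dots,k_n)$ of an $n$-ary symbol and natural numbers, and its weight is $f_{\mathcal A}(k_1,\dots,k_n)$. The profile of a ground term $f(t_1,\dots,t_n)$ is $(f;\|t_1\|,\dots,\|t_n\|)$.

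**Definition 1.** A *marking* is a map $\mu$ from profiles to $\mathbb N$ such that

- (M1) $\mu(p)>\mu(p')$ whenever $p$ has greater weight than $p'$, and
- (M2) $\mu(f;k_1,\dots,k_n)\ne\mu(g;k_1,\dots,k_n)$ whenever $f\ne g$.

For non-variable terms, write $s\sqsupseteq_\mu t$ (respectively $s\sqsupset_\mu t$) if under every assignment the profile of $s$ has a $\mu$-value at least (respectively greater than) that of $t$. The *marked order* is defined as follows: $s>_\mu t$ if

1. $s>_{\mathcal A}t$, or
2. $s=f(s_1,\dots,s_m)\geqslant_{\mathcal A}g(t_1,\dots,t_n)=t$, and either $s\sqsupset_\mu t$, or $s\sqsupseteq_\mu t$ and $(s_1,\dots,s_m)>_\mu^{\mathsf{lex}}(t_1,\dots,t_n)$.

This is the monotonic GWPO induced by $(\geqslant_{\mathcal A},\geqslant_{\mathcal A},>_{\mathcal A})$ and by the triple that interprets each marked symbol $f^!$ as $\mu(f;-)$, written in the Knuth–Bendix form of [14, Section 2]. The marked symbols are weakly monotone by (M1), so $>_\mu$ is a reduction order by [14].

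Write $\mu(t)$ for the value of the profile of a ground term $t$. On ground terms the definition becomes

$$
s>_\mu t\iff \mu(s)>\mu(t),\ \text{ or }\ \mu(s)=\mu(t)\text{ and }(s_1,\dots,s_m)>_\mu^{\mathsf{lex}}(t_1,\dots,t_n).\tag{$*$}
$$

By (M2) and induction, $>_\mu$ is ground total. Condition (M2) is also necessary for this. Condition (M1) is only a normalization, since renumbering the values weight by weight loses no comparison.

**Example 2.** Let $\mu$ rank the profiles $(\cdot\,;k,l)$ of each weight by $l$. Then $(\mathsf K\cdot x)\cdot y>_\mu x$ by case 1. Also $(x\cdot z)\cdot(y\cdot z)>_\mu((\mathsf S\cdot x)\cdot y)\cdot z$ by case 2, because the weight does not increase and the right argument becomes lighter. The order for $\mathsf S$ and $\mathsf K$ in [15] uses two triples of this shape.

**Theorem 3.** *Let $\mu$ be an arbitrary marking and $\mathcal R$ a TRS. Suppose that*

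- *(a) $>_\mu$ orients $\mathcal R$, or*
- *(b) $>_\mu$ ground-orients $\mathcal R$ and all non-constant symbols are binary.*

*Then the same holds for a marking $\nu$ that is computable in time polynomial in the weight of the profile. In particular, $>_\nu$ is decidable on ground terms in polynomial time.*

The polynomial depends on $\mathcal R$. All our markings come from the next lemma. By a *component* of a directed graph we mean a strongly connected component.

**Lemma 4.** *Let $G$ be a directed graph on profiles whose edges preserve weight. Suppose that no component contains both $(f;\vec k)$ and $(g;\vec k)$ with $f\ne g$. Then there is a marking $\nu$ such that, for each edge $p\to p'$, we have $\nu(p)\geqslant\nu(p')$. Moreover, two profiles have the same value exactly when they lie in the same component. Given the edge relation as an oracle, $\nu$ is computable in time polynomial in the weight.*

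*Proof.* For $N=0,1,\dots$ in turn, list the components of weight $N$ by a fixed topological sorting algorithm, so that no edge points to a later component. Let $\nu(p)$ be the position of the component of $p$ in the concatenated list. There are polynomially many profiles of weight at most $N$. ∎

*Proof of Theorem 3(a).* The derivations of $l>_\mu r$ for the rules use finitely many facts $s\sqsupseteq_\mu t$ and $s\sqsupset_\mu t$, and nothing else about $\mu$. For each fact and each assignment that gives $s$ and $t$ equal weight, put an edge from the profile of $s$ to that of $t$. Edges of weight $N$ can be listed in polynomial time, since a bounded number of variables range over $\{0,\dots,N\}$.

The map $\mu$ does not increase along edges, so it is constant on components. Hence Lemma 4 applies, and no edge from a strict fact lies within a component. Thus $\nu$ satisfies every fact under the assignments of equal weight. Under the other assignments the weight decreases, by (M1) for $\mu$, and so $\nu$ decreases too. The same derivations therefore give $\mathcal R\subseteq{>_\nu}$. ∎

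For (b) we unfold comparisons by unification, an idea familiar from the treatment of the Knuth–Bendix order [12].

*Proof of Theorem 3(b).* We may assume that there is a binary symbol. Then every weight is attained by a ground term, and every weight $k\geqslant2$ by at least two.

For distinct ground terms $s,t$ define a pair of profiles $\delta(s,t)$. If their profiles differ, it is the pair of these profiles. Otherwise it is $\delta(s_i,t_i)$ for the first $i$ with $s_i\ne t_i$.

Two distinct profiles with the same $\mu$-value are binary and have equal weight. By (M2) their argument weights differ, so already their first argument weights differ. Hence ordering profiles by $\mu$, and then by the first argument weight, gives a strict total order $\succ$. By $(*)$, we have $s>_\mu t$ exactly when $\delta(s,t)\in{\succ}$.

Let $G$ consist of the pairs $\delta(l\sigma,r\sigma)$ for ground instances of rules with $\|l\sigma\|=\|r\sigma\|$. Its edges preserve weight, and it is acyclic because $G\subseteq{\succ}$. Lemma 4 gives an injective $\nu$ that decreases along $G$. All other ground instances decrease in weight, so $>_\nu$ ground-orients $\mathcal R$.

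It remains to decide $G$ in polynomial time. By quantifier elimination, it suffices to show that $G$ is definable in Presburger arithmetic. This follows from the next claim.

*Claim.* Let $\varphi$ be a Presburger condition on the weights of the variables of $s$ and $t$. Suppose that every ground $\sigma$ satisfying $\varphi$ has $\|s\sigma\|=\|t\sigma\|$, and either $s\sigma>_\mu t\sigma$ or $s\sigma=t\sigma$. Then
$$\{\delta(s\sigma,t\sigma)\mid \sigma\text{ satisfies }\varphi,\ s\sigma\ne t\sigma\}$$
is Presburger definable.

We use induction on the number of variables in $s$ and $t$, and then on $|s|+|t|$.

Suppose first that neither term is a variable. The profiles of $s\sigma$ and $t\sigma$ depend linearly on the weights of the variables. So the instances with different profiles contribute a definable set. For the other instances, add equality of profiles to $\varphi$ and distinguish the first argument position $i$ at which they differ.

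For $i=1$ let $\theta$ be the identity. For $i=2$ let $\theta$ be an idempotent most general unifier of $s_1$ and $t_1$; if there is none, this case contributes nothing. Apply the induction hypothesis to $s_i\theta$ and $t_i\theta$. The new condition arises by substituting the weight of $x\theta$ for that of each $x$, and existentially quantifying the variables that no longer occur. It meets the assumption of the claim by $(*)$. Either $\theta$ eliminates a variable, or it is the identity and the terms become smaller.

Suppose now that one term is a variable $x$, and call the other $u$. If $x$ occurs in $u$, the set is empty. Otherwise we can replace $x\sigma$ by any term of equal weight without affecting $\varphi$ or $u\sigma$. So $u\sigma$ is always the least term of its weight if $s=x$, and always the greatest if $t=x$.

Replacing $y\sigma$, for a variable $y$ of $u$, by another term of equal weight would change $u\sigma$ but not its weight. Hence $y\sigma$ is the only term of its weight, and $\|y\sigma\|\leqslant1$. This bounds $\|u\sigma\|=\|x\sigma\|$, so the set is finite. ∎

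## 3 Ordered Completion

Ordered rewriting with a set $\mathcal E$ of equations applies their ground instances, in either direction, whenever the step decreases a given ground order $>$. A *finite completion* of $\mathcal R$ for $>$ is a finite set $\mathcal E$ of equations over the same signature such that

- each equation of $\mathcal E$ is derivable from $\mathcal R$ in equational logic, and
- any two $\mathcal R$-convertible ground terms are joinable by ordered rewriting with $\mathcal E$.

A run of ordered completion [1] that finishes produces such a set. If $\mathcal R$ is confluent and $>$ ground-orients it, then $\mathcal R$ is its own finite completion.

A *separator* of disjoint sets $U_0,U_1\subseteq\mathbb N$ is a set $X\supseteq U_0$ disjoint from $U_1$.

**Theorem 5.** *Let $U_0$ and $U_1$ be disjoint recursively enumerable sets. There are a terminating and confluent TRS $\mathcal R$, whose non-constant symbols are binary or ternary, and ground terms $A^0_m,A^1_m$ computable from $m$, with the following properties.*

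1. *Every separator computes a marking $\mu$ such that $>_\mu$ ground-orients $\mathcal R$.*
2. *If $\mathcal R$ has a finite completion for a ground order $>$, then $\{m\mid A^0_m>A^1_m\}$ differs from a separator in only finitely many elements.*

The system will run a computation in laps, carrying a passive first argument. If $m\in U_e$, a lap returns to its starting point with $A^e_m$ replaced by $A^{1-e}_m$. This forces the comparison of these two terms. The replacing rule also has instances for $m\notin U_e$, and they must force nothing. We arrange that those laps cannot close even at the level of profiles, so that a marking can orient them at the root.

To manage with three arguments we store all counters in one number, using the prime coding of Minsky [13] and Conway [3]. An extra prime makes this number shrink at every step. Write $\mathrm{ord}_2(i)$ for the exponent of $2$ in $i$.

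A *shrinking machine* with modulus $M\geqslant2$ has finitely many states, including distinct start and halting states. Its instructions form a partial map $(q,r)\mapsto(q',\lambda)$. Here $q$ is not halting, $0\leqslant r<M$, and $0<\lambda<1$ is a rational with $\lambda M,\lambda r\in\mathbb N$. The instruction gives the transitions $(q,i)\vdash(q',\lambda i)$ for all positive $i\equiv r\pmod M$. The modulus can be replaced by any multiple without changing $\vdash$.

**Lemma 6.** *For every recursively enumerable $U$ there is a shrinking machine, with start state $\mathsf q$ and halting state $\mathsf h$, such that*

- *(i) $(\mathsf q,i)\vdash^*(\mathsf h,j)$ implies $\mathrm{ord}_2(j)\in U$, and*
- *(ii) for every $m\in U$ there is an $i$ with $(\mathsf q,i)\vdash^*(\mathsf h,2^m)$.*

*Proof.* Take a deterministic counter machine with $d\geqslant2$ counters that behaves as follows. It empties all counters but the first, and then halts exactly if the first counter holds an element of $U$. Before halting it restores the first counter and empties the others.

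Choose primes $2=\pi_1<\dots<\pi_d<\pi$ and let $M=\pi_1\cdots\pi_d\pi$. Counter $k$ is represented by the exponent of $\pi_k$, so the residue modulo $M$ determines all zero tests. Define instructions only for residues divisible by $\pi$. Use $\lambda=\pi_k/\pi$ for an increment of counter $k$, $\lambda=1/(\pi_k\pi)$ for a decrement, and $\lambda=1/\pi$ for a test that finds zero.

Every run simulates the counter machine, which gives (i). For (ii) take $i=2^m\pi^T$, where $T$ is the length of the run from $(m,0,\dots,0)$. ∎

For $e\in\{0,1\}$ fix such a machine for $U_e$, with start state $\mathsf q_e$ and halting state $\mathsf h_e$. We take the state sets disjoint and the modulus $M$ common. The signature consists of a constant $\mathsf 0$, binary symbols $\cdot$, $\mathsf a_0$, $\mathsf a_1$, and the states as ternary symbols. We abbreviate

$$
t^+=\mathsf 0\cdot t,\qquad \mathsf a_e(t)=\mathsf a_e(t,\mathsf 0),\qquad
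\langle t_1,\dots,t_k\rangle=t_1\cdot(t_2\cdot(\cdots t_k)).
$$

Inside brackets, $t^{[k]}$ stands for $k$ copies of $t$. Let $O=\langle\mathsf 0^{[M]}\rangle$.

**Definition 7.** The TRS $\mathcal R$ has the following rules. For every state $q$:

$$
q(u,\,((x_1\cdot x_2)\cdot x_3)\cdot y,\,w)\to q(u,\,(x_1\cdot(x_2\cdot x_3))\cdot y,\,w)\tag{1}
$$
$$
q(u,\,x^+\cdot\langle y_1,\dots,y_M\rangle,\,w)\to q(u,\,x\cdot\langle y_2,\dots,y_M,y_1^+\rangle,\,w)\tag{2}
$$

For every instruction $(q,r)\mapsto(q',\lambda)$, with $c=\lambda M$ and $d=\lambda r$:

$$
q(u,\,\mathsf 0\cdot\langle (y^+)^{[M-r]},(y^{++})^{[r]}\rangle,\,w)\to
q'(u,\,\langle y^{[c]},\mathsf 0^{[d+1]}\rangle\cdot O,\,\langle y^{[M-c]},\mathsf 0^{[r-d]},w\rangle)\tag{3}
$$

For $e\in\{0,1\}$, with $Y=\langle y_1^+,\dots,y_M^+\rangle$ and $V=\langle y_1,\dots,y_M,w\rangle\cdot O$:

$$
\mathsf h_e(\mathsf a_e(Y),\,\mathsf 0\cdot Y,\,w)\to\mathsf q_e(\mathsf a_{1-e}(Y),\,V,\,\mathsf 0)\tag{4}
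$$
$$
\mathsf h_e(\mathsf a_{1-e}(Y),\,\mathsf 0\cdot Y,\,w)\to\mathsf q_e(Y,\,V,\,\mathsf 0)\tag{5}
$$
$$
\mathsf h_e(Y,\,\mathsf 0\cdot Y,\,w)\to\mathsf q_e(\mathsf 0,\,V,\,\mathsf 0)\tag{6}
$$

In each rule both sides have the same variables, and a state occurs at the root and nowhere else. Left-hand sides of distinct rules do not unify:

- The left child of the second argument separates (1), (2) and the remaining rules.
- The root symbol separates (3) from (4)–(6).
- The tuple in (3) determines $y$ by its first entry, and then $r$.
- The root of the first argument separates (4), (5) and (6).

So $\mathcal R$ has no critical pairs.

For ground terms let $\mathrm{len}(t)=\|t\|+1$. Then $\mathrm{len}(\mathsf 0)=1$ and $\mathrm{len}(s\cdot t)=\mathrm{len}(s)+\mathrm{len}(t)$. Write $[q,n,i,j]$ for the profile of the ground terms $q(u,v,w)$ with
$$\mathrm{len}(u)=n,\qquad \mathrm{len}(v)=M+1+i,\qquad \mathrm{len}(w)=j.$$

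Ground instances of (1) and (2) preserve the profile. An instance of (3) has $i=M\cdot\mathrm{len}(y)+r$ on the left and $c\cdot\mathrm{len}(y)+d=\lambda i$ on the right. It therefore changes the profile by

$$
[q,n,i,j]\to[q',n,i',j+i-i']\qquad\text{where }(q,i)\vdash(q',i').\tag{E1}
$$

An instance of (4) has $i=\mathrm{len}(Y)-M$ on the left and changes the profile by

$$
[\mathsf h_e,\,M+1+i,\,i,\,j]\to[\mathsf q_e,\,M+1+i,\,i+j-1,\,1]\qquad\text{where }i\geqslant1.\tag{E2}
$$

Thus (1)–(4) preserve weight. Rules (5) and (6) act on the last two arguments as (4) does and make the first argument lighter, so they decrease weight.

*Proof of Theorem 5(1).* Let $X$ be a separator. Let $G$ have all edges of the forms (E1) and (E2), together with

$$
(\cdot\,;k,l)\to(\cdot\,;k',l')\qquad\text{for }k>k'\text{ and }k+l=k'+l',\tag{E3}
$$
$$
(\mathsf a_e;M+i-1,0)\to(\mathsf a_{1-e};M+i-1,0)\qquad\text{for }i\geqslant1,\tag{E4}
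$$

where in (E4) we take $e=0$ if $\mathrm{ord}_2(i)\in X$ and $e=1$ otherwise. The graph is decidable relative to $X$. Edges (E3) and (E4) lie on no cycle.

A ternary profile has at most one outgoing edge, so every component with more than one element is a simple cycle. Since (E1) decreases $i$, a cycle contains an edge (E2). The machine $e$, the number $n$ and the weight are constant along a cycle, and together they determine the source of that edge. So there is exactly one such edge, and the rest of the cycle is a run
$$(\mathsf q_e,i+j-1)\vdash^+(\mathsf h_e,i).$$

This has two consequences. First, the profiles on a cycle have pairwise different second argument weights. So Lemma 4 applies and gives a marking $\mu$ computable from $X$. Second, by Lemma 6(i),

$$
\text{if an edge (E2) lies on a cycle, then }\mathrm{ord}_2(i)\in U_e.\tag{$**$}
$$

We check the ground instances of the rules with $(*)$.

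- In (1) and (2), the two sides have the same profile and the same first argument. In (2) the second arguments decrease by (E3). In (1) the second arguments have the same profile, and their left children decrease by (E3).
- In (3), $\mu$ does not increase, by (E1). If it stays equal, the first arguments coincide and the second argument becomes lighter.
- In (4), $\mu$ does not increase, by (E2). If it stays equal, the edge lies on a cycle, so $\mathrm{ord}_2(i)\in U_e$ by $(**)$. As $\|Y\|=M+i-1$ and $X$ is a separator, (E4) gives $\mathsf a_e(Y)>_\mu\mathsf a_{1-e}(Y)$.
- In (5) and (6), the weight decreases.

Hence $>_\mu$ ground-orients $\mathcal R$. Since a separator exists, $\mathcal R$ terminates. Having no critical pairs, it is also confluent. ∎

For the second part we follow actual reductions. A *tree* is a ground term over $\mathsf 0$ and $\cdot$. Let $\underline 0=\mathsf 0$ and $\underline{k+1}=\underline k^{\,+}$. For $i=Mk+r$ with $0\leqslant r<M$, put
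$$Y_i=\langle\underline k^{[M-r]},\underline{k+1}^{[r]}\rangle .$$
Then $Y_0=O$ and $\mathrm{len}(Y_i)=M+i$. We define $A^e_m=\mathsf a_e(Y_{2^m})$.

Rule (2) turns $Y_i$ into $Y_{i+1}$, and repeated use of (1) brings any tree other than $\mathsf 0$ into the form $x^+$. So for a tree $x$ with $\mathrm{len}(x)=i+1$, rules (1) and (2) give

$$
q(u,\,x\cdot O,\,w)\to^*q(u,\,\mathsf 0\cdot Y_i,\,w)\qquad\text{in at least }i\text{ steps}.\tag{7}
$$

If $i\geqslant M$ and $(q,i)\vdash(q',i')$, rule (3) applies next. It yields $q'(u,x'\cdot O,w')$ for a tree $x'$ with $\mathrm{len}(x')=i'+1$, and $\mathrm{len}(w')=\mathrm{len}(w)+i-i'$.

*Proof of Theorem 5(2).* Let $\mathcal E$ be a finite completion for $>$. Choose $N$ such that each equation of $\mathcal E$ has an $\mathcal R$-conversion of at most $N$ steps. The same bound then holds for every ordered rewrite step. It suffices to show $A^e_m>A^{1-e}_m$ for all $m\in U_e$ with $2^m>\max\{M,N\}$. Fix such $e$ and $m$, and put
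$$u_1=A^e_m,\qquad u_2=A^{1-e}_m,\qquad u_3=Y_{2^m},\qquad u_4=\mathsf 0 .$$

*The laps.* By Lemma 6(ii), choose $i_0$ with $(\mathsf q_e,i_0)\vdash^*(\mathsf h_e,2^m)$. Let $W$ be the set of trees $w$ with $\mathrm{len}(w)=i_0-2^m+1$. For $w\in W$ consider the context
$$H_w=\mathsf h_e(\square,\,\mathsf 0\cdot Y_{2^m},\,w).$$
As $2^m\geqslant M$, the term $Y_{2^m}$ is an instance of $Y$. So rules (4), (5) and (6) give
$$H_w[u_k]\to S_w[u_{k+1}]\qquad(k=1,2,3).$$
Here $S_w=\mathsf q_e(\square,\,x\cdot O,\,\mathsf 0)$ for a tree $x$ with $\mathrm{len}(x)=i_0+1$.

All numbers in the chosen run are at least $2^m$. Hence (7) and rule (3) simulate it, and we obtain
$$S_w\to^*\mathsf q_e(\square,\,\mathsf 0\cdot Y_{i_0},\,\mathsf 0)\to^*H_{w^*}.$$
This reduction uses only (1)–(3) and has at least $2^m$ steps. The tree $w^*$ belongs to $W$ and does not depend on $w$.

Let $K$ be the set of contexts $q(\square,v,w')$, with trees $v$ and $w'$, that reduce by (1)–(3) to some $H_w$ with $w\in W$. It contains every $S_w$. For $C\in K$, the terms $C[u_1]$, $C[u_2]$ and $C[u_3]$ all reduce to $H_{w^*}[u_4]$, so they are convertible. Put
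$$Z=\{C[u_1],\,C[u_2]\mid C\in K\}.$$
All terms in $Z$ have the same weight.

*The only exits from $Z$.* We claim that the only steps, in either direction, between a term of $Z$ and a term outside $Z$ are the steps $H_w[u_2]\to S_w[u_3]$. A term $t\in Z$ has a state only at its root, so every step from or to $t$ takes place at the root. In particular $t$ has exactly one reduct. By the definition of $K$, this reduct lies in $Z$ unless $t=H_w[u_2]$.

Now let $t'\to t$. Suppose the rule is among (1)–(3). It keeps the first argument and erases no variable, so the other arguments of $t'$ are trees and $t'\in Z$. Otherwise the rule belongs to machine $e$, and it is (4), because the first argument of $t$ has root $\mathsf a_0$ or $\mathsf a_1$. Then $t'=\mathsf h_e(u_1,\mathsf 0\cdot Y_{2^m},w)$ for a tree $w$. Since (4) preserves weight, $w\in W$, and again $t'\in Z$. This proves the claim.

For $t\in Z$ let $D(t)$ be the number of steps that its unique reduction takes to leave $Z$. Each step within $Z$ changes $D$ by one, and the exits start at terms with $D=1$. So every conversion from $t$ to a term outside $Z$ has at least $D(t)$ steps. The reduction of $C[u_1]$ runs through a whole lap $S_w[u_2]\to^*H_{w^*}[u_2]$ inside $Z$. Therefore
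$$D(C[u_1])\geqslant2^m>N\qquad\text{for all }C\in K.$$

*A local minimum.* Assume $u_2>u_1$. Then $C[u_2]>C[u_1]$ for every $C\in K$, so the least element of $Z$ has the form $t=C[u_1]$. An ordered rewrite step from $t$ would lead to a smaller term within $N$ conversion steps, and hence to a smaller term of $Z$. So $t$ is irreducible.

Every ground term convertible with $t$ is joinable with $t$. It therefore rewrites to $t$ and is at least $t$. But $C[u_3]$ is convertible with $t$, and $t>C[u_3]$ because $u_3$ is a proper subterm of $u_1$. This contradiction gives $u_1>u_2$, by totality. ∎

**Corollary 8.**

1. *There is a finite complete TRS that is ground-oriented by a marked order, but has no finite completion for any computable ground order. In particular, no computable ground-total reduction order orients it.*
2. *For every computable $F\colon\mathbb N\to\mathbb N$ there is a finite complete TRS that is ground-oriented by a computable marked order, but has no finite completion for any ground order decidable in time $F(|s|+|t|)$.*

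*Proof.* For (1), take $U_e=\{m\mid\text{the }m\text{-th program returns }e\text{ on input }m\}$. These sets have no computable separator.

For (2), we may assume that $F$ is increasing. For large $m$ we have $|A^0_m|+|A^1_m|\leqslant2^{m+3}$. By diagonalization there is a decidable set $U_0$ that is not decidable in time polynomial in $2^m+F(2^{m+3})$. Let $U_1$ be its complement, so that $U_0$ is the only separator, and apply Theorem 5. ∎

By Theorem 3(a), no marked order orients the rules of the system in Corollary 8(1) as they stand. Another ground-total GWPO does. Indeed, $>_\mu$ has order type $\omega$ on ground terms, since each weight is attained finitely often. So the ground term algebra is a strictly monotone and simple algebra on $\mathbb N$ that orients $\mathcal R$, and the weighted path order over it contains $\mathcal R$.

This system is as hard to orient as a finite system can be. We use the following standard fact [10, 16]: an oracle computes a separator of the sets in the proof of Corollary 8(1) exactly if it computes a member of every non-empty $\Pi^0_1$ class of sets. Such oracles are said to have *PA degree*.

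**Corollary 9.** *If a finite TRS is ground-oriented by some ground order, then every oracle of PA degree computes such an order. For the system in Corollary 8(1), no other oracle does.*

*Proof.* The second statement follows from Theorem 5(2). For the first, consider the strict total orders on ground terms that are closed under contexts, have the subterm property and ground-orient the TRS. They form a non-empty $\Pi^0_1$ class. All of them are well-founded, by Kruskal's theorem [11, 5]. (Compactness and Kruskal's theorem are combined similarly in [6].) ∎

Two cases remain open. We do not know whether unary symbols can be admitted in Theorem 3(b). Also, rules (3)–(6) repeat variables on their left-hand sides, and we do not know whether Theorem 5 holds for left-linear systems.
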